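\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}\newcommand{\cL}{\mathcal L}\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbb E}\newcommand{\R}{\mathbb R}\newcommand{\HS}{\mathrm{HS}}
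\DeclareMathOperator{\poly}{poly}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\opt}{opt}\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\err}{err}\DeclareMathOperator{\avg}{avg}

\title{Surrogate Based Dequantization of Quantum Q-learning\\ Beyond Kernel Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum Q-learning approximates the optimal action-value function by a parameterized quantum circuit. Rodriguez-Grasa, Jerbi, Sanz and Sweke showed that, given uniformly random transitions of bounded density, a classical kernel method can match it. Their theorem requires Bellman closure, decaying kernel weights, a bound on the data encoding, and alignment of every Bellman target with a kernel chosen in advance. We weaken these requirements by letting the classical surrogate learn its own features. In the same sampling model, we remove the first three and replace alignment by a strictly weaker property, which we call visibility. We exhibit problems on which visibility holds with a polynomial parameter, while alignment fails exponentially whichever kernel is chosen. When the environment can be queried at chosen points of a cubical state space, we also remove the kernel and every condition on the Bellman targets. For each fixed discount factor, a polynomial-time classical algorithm then needs only that the optimal action-value function is close to a function of low entanglement. Its loss is bounded by the approximation error times a factor which we prove optimal up to a universal constant.
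\end{abstract}

\tableofcontents

\section{Introduction}

Variational quantum algorithms solve learning tasks by training a parameterized quantum circuit (PQC), and it is often unclear whether a classical computer could do equally well. One way to find out is \emph{surrogate-based dequantization}. PQC models are trigonometric polynomials~\cite{SSM}, so they lie in a reproducing kernel Hilbert space (RKHS), over which one can optimize classically~\cite{Landman,Sweke,SSG}. The resulting guarantees depend on \emph{alignment}: the target must have small norm in the RKHS of a kernel fixed before any data is seen.

Rodriguez-Grasa, Jerbi, Sanz and Sweke~\cite{RJSS} recently carried this program over to quantum Q-learning~\cite{Skolik}. Their main theorem gives conditions under which kernelized Fitted Q-Iteration (FQI), run on uniformly random transitions, finds a near-optimal policy in polynomial time. They identify two difficulties with alignment in this setting. There is no known way to choose an aligned kernel, and alignment is needed for every Bellman target met during learning, rather than for the optimal action-value function $Q^*$ alone.

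Other work in reinforcement learning resolves these difficulties only in part. Long, Han and E~\cite{LHE} analyze kernel FQI without eigenvalue decay, but still need aligned targets, and their neural network variant assumes that a nonconvex problem is solved exactly. Xie and Jiang~\cite{XJ} need only that the model class contains $Q^*$, but they enumerate that class. Approximate linear programming~\cite{DFM} needs the features to be given. Methods for a low-rank matrix $Q^*$~\cite{Shah,Sam} learn their features, at a cost that grows with the number of (discretized) states. On the quantum side, Shin, Sweke and Eisert~\cite{SSE} learn matrix product state (MPS) surrogates of quantum functions by cross interpolation. That approach evaluates the function being learned, and values of $Q^*$ are not directly available.

We address both difficulties. Theorem~\ref{thm:iid} keeps the sampling model of~\cite{RJSS}. It drops their closure, decay and data-encoding conditions, and weakens alignment to \emph{visibility}. Roughly, alignment asks that all of a function lie on frequencies which the kernel weights heavily. Visibility asks only that each of its relevant components overlap those frequencies. The gap between the two can be exponential.

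Theorem~\ref{thm:gen} uses a generative model which can be queried at chosen points. It needs no kernel and no knowledge of the data encoding beyond a frequency bound, and its only representational condition concerns $Q^*$. It also covers the case in which no PQC model equals $Q^*$. Its running time is polynomial for each fixed discount factor, which is the regime in which the theorem of~\cite{RJSS} is stated. We show that its approximation factor is optimal, and that the stronger access is necessary unless noisy parities can be learned efficiently.

Section~\ref{s:deq} fixes the notion of dequantization, and Sections~\ref{s:rl} and~\ref{s:pqc} give background. Section~\ref{s:alg} presents the algorithms and credits their ingredients. Section~\ref{s:q} states our question, Section~\ref{s:main} answers it, and Section~\ref{s:suff} compares the resulting conditions with alignment. The proofs are in the appendices.

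\section{Dequantization of Variational Quantum Machine Learning}\label{s:deq}

As in~\cite{RJSS}, Bob optimizes a loss $\cL\ge0$ over a quantum model class whose best member is $h_q^*$, and Alice competes using a classical computer. We allow a multiplicative factor in their notion of relative-to-best dequantization.

\begin{definition}[Relative-to-best dequantization with factor $\alpha$]
Alice has such a dequantization if, in time polynomial in the problem size, $1/\epsilon$ and $1/\delta$, she finds $h$ satisfying $\cL(h)\le\alpha\,\cL(h_q^*)+\epsilon$ with probability at least $1-\delta$.
\end{definition}

\subsection{Our Contribution}

In these terms, the paper can be summarized as follows.
\begin{center}
\emph{Quantum Q-learning can be dequantized without an aligned kernel and,\\ given a generative model, without any condition on the Bellman targets.}
\end{center}
The first statement holds with factor $1$. The second holds with the smallest factor possible, up to a constant.

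\section{Reinforcement Learning Preliminaries}\label{s:rl}

We consider a Markov decision process (MDP) with states $\cS\subseteq[0,1]^{d_\cS}$, actions $\cA\subseteq\{0,1\}^{d_\cA}$ with $|\cA|\ge2$, transition kernel $P$ and discount $\gamma\in(0,1)$. Put $\cZ=\cS\times\cA$, $d=d_\cS+d_\cA$ and $H=1/(1-\gamma)$. Let $U$ be the uniform distribution on $\cZ$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken with respect to uniform probability measures.

A \emph{transition at} $z\in\cZ$ is a random reward $r$ together with a next state $s'\sim P(z)$. We scale rewards so that $|r|\le1-\gamma$. All value functions then lie in $[-1,1]$, and $\clip$ denotes truncation to this interval. The Bellman operator is
\[
(TQ)(z)=\E\big[r+\gamma\max_aQ(s',a)\,\big|\,z\big].
\]
Its fixed point is $Q^*$, and $V^*(s)=\max_aQ^*(s,a)$. A policy $\pi$ has action-value function $Q^\pi\le Q^*$. We use the loss of~\cite{RJSS}, namely $\cL(Q)=\|Q-Q^*\|_1$.

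Running times count real arithmetic operations and transitions. Diagonalizing a symmetric matrix is charged time polynomial in its size.

\section{PQC Model Classes, Kernels and Unfoldings}\label{s:pqc}

\subsection{PQC Models and PQC Kernels}

Bob's model is $Q_\theta(s,a)=\langle\psi(s,\theta)|O_a|\psi(s,\theta)\rangle$, and $\theta^*$ minimizes $\cL(Q_\theta)$. Under a Hamiltonian data-encoding strategy $\cD$, it is a trigonometric polynomial with frequencies $\omega_0=0,\pm\omega_1,\dots,\pm\omega_M$. Each coordinate of each frequency is at most $2N_{\max}\lambda_{\max}$ in absolute value. Here $N_{\max}$ bounds the number of encoding gates per input coordinate, and $\lambda_{\max}$ bounds the norms of their generators~\cite{SSM,RJSS}. A weight vector $w$, normalized so that $\sum_iw_i^2=1$, defines the \emph{PQC kernel}
\[
K(z,z')=\sum_iw_i^2\cos\langle\omega_i,z-z'\rangle=\langle\phi(z),\phi(z')\rangle,\qquad
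\phi(z)=\big(w_i\cos\langle\omega_i,z\rangle,\ w_i\sin\langle\omega_i,z\rangle\big)_i .
\]
Its RKHS $\cH$ has norm $\|f\|_\cH=\min\{\|v\|:f=\langle v,\phi(\cdot)\rangle\text{ on }\cZ\}$, which we take to be infinite outside $\cH$. The kernel can be evaluated in polynomial time when $w$ is induced by a symmetric MPS of polynomial bond dimension~\cite{SSG}.

\subsection{Splittings and Unfoldings}

We view functions through the binary digits of their inputs, as in quantized tensor trains~\cite{Khoromskij}.

\begin{definition}[Splitting]
An \emph{$n$-bit splitting} consists of vectors $p_1,\dots,p_n\in\R^d$ and a set $\cT\subseteq\cZ$ with the following property. The map $(x,t)\mapsto t+\sum_ix_ip_i$ is a bijection $\{0,1\}^n\times\cT\to\cZ$ up to null sets, with an efficiently computable inverse, and under $U$ the string $x$ is uniform and independent of $t$.
\end{definition}

Every $\cZ$ has the trivial splitting, with $n=0$. We call $\cS$ a \emph{cube} if it is $[0,1]^{d_\cS}$ or $\{0,1\}^{d_\cS}$. In the first case, the $b$ leading digits of each coordinate, in any fixed order, give a splitting with $n=bd_\cS$. In the second case we take $b=1$ and $x=s$.

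Cutting after bit $j$ separates a point into a prefix in $\{0,1\}^j$ and an independent suffix $y=t+\sum_{i>j}x_ip_i$. Let $\cY_j$ be the set of suffixes and let $\cX_j=L^2(\{0,1\}^j)$. The \emph{unfolding} of $g$ is the operator
\[
g_{[j]}:L^2(\cY_j)\to\cX_j,\qquad (g_{[j]}u)(x)=\E_y[g(x,y)u(y)].
\]
Its Hilbert--Schmidt norm is $\|g\|_2$. We write $K_j$ for the integral operator of $K$ on $L^2(\cY_j)$. It is positive semidefinite and has trace one.

\begin{definition}[Visibility]\label{def:vis}
Given a kernel and a splitting, $g$ is \emph{$G$-visible} if the following hold.
\begin{enumerate}[label=(V\arabic*)]
\item For each $1\le j\le n$ and each orthogonal projection $D$ on $\cX_j$,
\[
\|Dg_{[j]}\|_\HS^2\le G\,\|Dg_{[j]}K_j^{1/2}\|_\HS .
\]
\item $\E_{x\in\{0,1\}^n}\|g(x,\cdot)\|_{\cH_\cT}^2\le G^2$, where $\cH_\cT$ is the RKHS of $K$ restricted to $\cT$.
\end{enumerate}
\end{definition}

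For $n=0$ this says exactly that $\|g\|_\cH\le G$. Our second notion involves no kernel. For functions on $\{0,1\}^n$ we form unfoldings as above, with $\cT$ a single point.

\begin{definition}[Schmidt norm]
The \emph{Schmidt norm} of $f:\{0,1\}^n\to\R$ is $\|f\|_{\mathsf S}=\max_{1\le j\le n}\|f_{[j]}\|_{\rm tr}$, where $\|\cdot\|_{\rm tr}$ is the trace norm. For a cube $\cS$, let $\opt(b,B)$ be the least value of $\cL(f)$ over all $f$ such that every $f(\cdot,a)$ depends only on the $n=bd_\cS$ leading digits and has Schmidt norm at most $B$.
\end{definition}

An MPS of bond dimension $\chi$ has $\|f\|_{\mathsf S}\le\sqrt\chi\,\|f\|_2$, so a small Schmidt norm is a form of low entanglement.

\section{Dequantization Algorithms for Quantum Q-learning}\label{s:alg}

\subsection{The Idea}

Alice builds her features one bit at a time. A \emph{chain} is a sequence of subspaces $W_j\subseteq\cX_j$ with $W_0=\R$ and $W_j\subseteq W_{j-1}\otimes\cX_1$. It is \emph{empty} if $W_j=0$ for all $j\ge1$. She stores an orthonormal basis of $W_j$ by its coordinates in the product basis of $W_{j-1}\otimes\cX_1$. This is an MPS representation, so the basis functions can be evaluated in time polynomial in $n$ and the dimensions. At each cut she keeps the directions in which the target has noticeable weight.

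This sweep is modelled on the tensor-train SVD~\cite{Oseledets} and on MPS tomography~\cite{Cramer}, whose agnostic analysis is due to Bakshi et al.~\cite{Bakshi}.

\subsection{Some Problems}

\begin{enumerate}
\item \textbf{Independent samples do not share suffixes.} The weight of a direction is naturally estimated from two points with the same suffix, as in the Kushilevitz--Mansour algorithm~\cite{KM}. With independent samples, we replace equality of the suffixes by the value of the PQC kernel on them. The kernel thus serves as a sketch, in the spirit of~\cite{Hur}.
\item \textbf{Bellman targets need not be structured.} If only $Q^*$ has low entanglement, fitting a target can double its distance from $Q^*$, which one Bellman step may not repair. We therefore look $O(H)$ steps ahead, using the multilevel estimator of Beck, Jentzen, Kleinberg and Kruse~\cite{Beck}. We start it from the current iterate, in the manner of variance-reduced value iteration~\cite{Sidford}.
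\item \textbf{Distribution shift can compound.} An error that is small under $U$ may be much larger under $P(z)$, and we cannot pay this ratio in every round. We use a loss that ignores deviations below the current accuracy. Only the excess is magnified, and it does not accumulate.
\end{enumerate}

\subsection{Two Sampling Models}

\begin{assumption}[Uniform samples]\label{as:iid}
Alice receives independent points $z\sim U$, each with one transition.
\end{assumption}

\begin{assumption}[Generative model]\label{as:gen}
Alice can draw an independent transition at any $z$ she chooses.
\end{assumption}

The first is the model of~\cite{RJSS}. The second is stronger, and describes a simulator which can be started in any state.

\subsection{The Dequantization Algorithms}

A \emph{label for $g$} at $z$ is a random number in $[-1,1]$ with mean $g(z)$. Different labels are independent given their points. Every step below uses fresh samples, and the parameters are set in the appendices.

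\begin{algo}[Sweep]\label{alg:sweep}
The inputs are a chain $W$, a threshold $\tau\in(0,1]$, a sample size $m$ and a source of labels. Put $W_0'=\R$. For $j=1,\dots,n$:
\begin{enumerate}
\item Let $e(\cdot)$ be the column vector formed by an orthonormal basis of $E_j=(W'_{j-1}\otimes\cX_1)\ominus W_j$.
\item Draw $m$ pairs of points $(x,y),(x',y')$, cut after bit $j$, with labels $Y,Y'$. In \emph{kernel mode} the two points are independent and uniform, and $\kappa=K(y,y')$. In \emph{query mode} $x,x',y$ are independent and uniform, $y'=y$ and $\kappa=1$.
\item Let $\hat A_j$ be the symmetric part of the empirical mean of $\kappa YY'e(x)e(x')^\top$.
\item Form $W'_j$ by adding to $W_j$ the eigenvectors of $\hat A_j$ with eigenvalue above $2\tau$, keeping at most $1/\tau$ of them.
\end{enumerate}
\end{algo}

\begin{algo}[FQI with learned features]\label{alg:iid}
Put $Q_0=0$. For $k=0,\dots,k_{\max}-1$, use the labels $Y=r+\gamma\max_aQ_k(s',a)$ for $TQ_k$ as follows.
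\begin{enumerate}
\item Sweep in kernel mode from the empty chain. Let $(e_i)$ be the basis of $W_n'$.
\item Draw labelled points $(x_l,t_l,Y_l)_{l\le m'}$. For each $i$, use kernel ridge regression to find the $F_i\in\cH_\cT$ minimizing $\frac1{m'}\sum_l\big(e_i(x_l)Y_l-F_i(t_l)\big)^2+\mu\|F_i\|_{\cH_\cT}^2$.
\item Put $F(x,t)=\sum_ie_i(x)F_i(t)$ and $Q_{k+1}=\clip F$.
\end{enumerate}
Output the greedy policy of $Q_{k_{\max}}$.
\end{algo}

For $n=0$ this is Algorithm~1 of~\cite{RJSS}, with their ridge parameter set to $\lambda^2=\mu m'$.

\begin{algo}[FQI with lookahead]\label{alg:gen}
Put $Q_0=0$ and $\rho_k=(3/4)^k$. For $k=0,\dots,k_{\max}-1$:
\begin{enumerate}
\item From $Q_k$, form the randomized lookahead estimate $Y(z)$ of $Q^*(z)$ defined in Appendix~\ref{a:combine}.
\item For each action, use sweeps in query mode (Lemma~\ref{lem:query}) to fit an MPS $f(\cdot,a)$ to $Y$ under the loss $(|f-Y|-\rho_k/4)_+$. Put $Q_{k+1}=\clip f$.
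\end{enumerate}
Evaluate the greedy policies of $Q_0,\dots,Q_{k_{\max}}$ by rollouts, and output the best.
\end{algo}

\section{The Dequantization Question}\label{s:q}

The main theorem of~\cite{RJSS} (Theorem~7.8 there) gives $\cL(Q^\pi)\le\epsilon$ using polynomially many samples and kernel evaluations. Besides Assumption~\ref{as:iid} and a polynomially bounded transition density, it assumes:
\begin{enumerate}[label=(\roman*)]
\item \emph{closure}: $T(\clip f)\in\cH$ for every $f\in\cH$;
\item \emph{decay}: the sorted weights satisfy $w_i^2=O((i+1)^{-p})$ for a constant $p>1$;
\item \emph{encoding}: $N_{\max}$ and $\lambda_{\max}$ are at most exponential in a polynomial of the problem size;
\item \emph{alignment}: every Bellman target met by the algorithm has polynomial norm in $\cH$.
\end{enumerate}

\begin{question}\label{q}
Can Alice learn efficiently when her kernel is not aligned with the Bellman targets? Can she do so under a representational condition on $Q^*$ alone, and when that condition holds only approximately?
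\end{question}

\section{Complexity Bounds for FQI with Learned Features}\label{s:main}

\subsection{Assumptions}

\begin{assumption}[Bounded transition density]\label{as:dens}
For every $z$, the distribution $P(z)$ has density at most $p_{\max}$ with respect to the uniform distribution on $\cS$. Alice knows the bound $p_{\max}$, and we write $C=|\cA|p_{\max}$.
\end{assumption}

\textbf{Justification:} This is taken from~\cite{RJSS} and is standard for fitted value iteration~\cite{MS}.

\textbf{Role:} It converts errors under $U$ into errors under the next-state distributions.

\begin{assumption}[Visible targets]\label{as:vis}
The targets $TQ_0,\dots,TQ_{k_{\max}-1}$ of Algorithm~\ref{alg:iid} are $G$-visible.
\end{assumption}

\textbf{Justification:} Like (iv), this concerns the targets met by the algorithm being run. It asks less of each target, since a function of RKHS norm at most $G$ is $G$-visible for every splitting (Proposition~\ref{p:weaker}).

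\textbf{Role:} It ensures that the directions discarded by the sweep, which look small through the kernel, really are small. Only Theorem~\ref{thm:iid} uses it.

\subsection{Complexity Bounds}

The next two theorems answer Question~\ref{q}. Throughout, $\epsilon,\delta\in(0,1)$.

\begin{theorem}[Learning from uniform samples without alignment]\label{thm:iid}
Let Assumptions~\ref{as:iid} and~\ref{as:dens} hold. Fix any PQC kernel, any $n$-bit splitting with $n\ge0$, and $G\ge1$. Algorithm~\ref{alg:iid} performs $\lceil H\log(4H/\epsilon)\rceil$ iterations and uses
\[
\poly(n,d,G,|\cA|,p_{\max},H,1/\epsilon,1/\delta)
\]
samples, kernel evaluations and arithmetic operations. Outside an event of probability at most $\delta$, if Assumption~\ref{as:vis} holds then its output satisfies
\[
\cL(Q^\pi)\le\|Q^*-Q^\pi\|_\infty\le\epsilon .
\]
\end{theorem}

The case $n=0$ is the theorem of~\cite{RJSS}, with a tuned ridge parameter and without (i)--(iii). That case is close to the kernel result of~\cite{LHE}. The advance over both works is the case $n\ge1$, in which the targets may have exponentially large norm.

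\begin{theorem}[Learning from a generative model under a condition on $Q^*$ alone]\label{thm:gen}
Let Assumptions~\ref{as:gen} and~\ref{as:dens} hold, and let $\cS$ be a cube. Given $b$ and $B\ge1$, Algorithm~\ref{alg:gen} runs in time
\[
(|\cA|H)^{O(H)}\cdot\poly(b,d,B,p_{\max},1/\epsilon,1/\delta),
\]
where the degree of the polynomial is a universal constant. With probability at least $1-\delta$, its output satisfies
\[
\cL(Q^\pi)\le8\gamma HC\cdot\opt(b,B)+\epsilon .
\]
The policy can be evaluated in polynomial time without access to the environment.
\end{theorem}

\textbf{Proof sketch.}
\emph{Step 1: The sweep (Appendix~\ref{a:tools}).} The part of the target missed by the final features is an orthogonal sum of $n$ pieces, one per cut. Each piece has small operator norm, either directly in query mode or after multiplication by $K_j^{1/2}$ in kernel mode.

\emph{Step 2: Uniform samples (Appendix~\ref{a:iid}).} Since $K_j$ has trace one, the operator norm bound gives a Hilbert--Schmidt bound, and visibility then removes the kernel. Ridge regression learns the dependence on $t$, and error propagation gives Theorem~\ref{thm:iid}.

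\emph{Step 3: Generative model (Appendix~\ref{a:gen}).} If $Q_k$ has accuracy $\rho_k$, lookahead gives labels of bias at most $\rho_k/4$ at every point. The fit is then within $\rho_k/2$ of $Q^*$, apart from an excess whose mean is about $\opt(b,B)$. So the accuracy improves geometrically until it reaches about $4C\opt(b,B)$. \qed

\section{Sufficient Conditions for Dequantization of Quantum Q-learning}\label{s:suff}

We now compare our conditions with alignment. The three propositions below are proved in Appendices~\ref{a:compare} and~\ref{a:lower}.

\begin{proposition}[Alignment implies both conditions]\label{p:weaker}
Suppose that $\|f\|_\cH\le G$.
\begin{enumerate}[label=(\alph*)]
\item The function $f$ is $G$-visible for every splitting.
\item If $\cS$ is a cube, then $\opt(b,G)\le\cL(f)+2^{1-b}Gd_\cS N_{\max}\lambda_{\max}$. On the Boolean cube the last term can be omitted.
\end{enumerate}
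\end{proposition}

\begin{proposition}[Exponential separations]\label{p:sep}
Let $\cS=\{0,1\}^n$.
\begin{enumerate}[label=(\alph*)]
\item There are $2^n$ MDPs with two actions and $p_{\max}=1$, and one PQC kernel with product weights, such that in each MDP every target $TQ$ with $|Q|\le1$ is $3n^{3/2}$-visible. Yet for every PQC kernel, in at least half of these MDPs every such target has $\|TQ\|_\cH\ge2^{(n-1)/2}/(Hn)$.
\item Consider a PQC on a line of $n$ qubits, started in $|0\cdots0\rangle$, with $q$ layers of nearest-neighbour gates and arbitrary one-qubit gates. Suppose that $s_j$ enters only through one-qubit gates on qubit $j$, and that each $O_a$ is a Pauli string. Then $\|Q_\theta(\cdot,a)\|_{\mathsf S}\le4^q$ for all $\theta$ and $a$. For even $n$ and $q=2$, one such model has $\|Q_\theta\|_\cH\ge2^{n/4}$ for every PQC kernel.
\end{enumerate}
\end{proposition}

\begin{corollary}[Dequantization]
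Suppose that $p_{\max}$ is polynomial in the problem size $(d_\cS,|\cA|)$.
\begin{enumerate}[label=(\alph*)]
\item Under Assumptions~\ref{as:iid} and~\ref{as:vis}, with polynomial $n$ and $G$ and an efficiently computable kernel, Alice has a relative-to-best dequantization with factor $1$.
\item Under Assumption~\ref{as:gen}, on a cube and for fixed $\gamma$, she has one with factor $8\gamma HC$ in each of the following cases:
\begin{itemize}
\item $Q_{\theta^*}$ has polynomial norm for some PQC kernel satisfying (iii);
\item Bob's circuit is as in Proposition~\ref{p:sep}(b), with $q=O(\log n)$.
\end{itemize}
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{thm:iid} because $\cL(Q_{\theta^*})\ge0$. For (b), apply Theorem~\ref{thm:gen} with accuracy $\epsilon/2$. In the first case, a polynomial $b$ makes the rounding term in Proposition~\ref{p:weaker}(b) at most $\epsilon/(16HC)$. In the second case, take $B=4^q$.
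\end{proof}

\textbf{Choice of kernel.} In (b), Alice needs only bounds on the norm and the frequencies. She never learns or evaluates the kernel, and its weights need neither decay nor tensor network structure. The encoding may even be trainable, a case excluded in~\cite{RJSS}. The condition in the second case can be read off Bob's circuit diagram.

\textbf{Limits.} Neither the factor nor the access model in Theorem~\ref{thm:gen} can be substantially improved.

\begin{proposition}[Lower bounds]\label{p:lower}
Let $\cS=\{0,1\}^n$.
\begin{enumerate}[label=(\alph*)]
\item Let $p_{\max}\le2^n$ be a power of two. Consider any learner, of unlimited computational power, that outputs a policy after at most $2^{n-2}/p_{\max}$ classical queries. There is an MDP satisfying Assumption~\ref{as:dens} with $\opt(1,1)\le1/(HC)$ on which $\E\,\cL(Q^\pi)\ge\gamma/4$. Hence the factor $8\gamma HC$ is optimal to within a factor of $32$.
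\item Suppose that the guarantee of Theorem~\ref{thm:gen} can be met in polynomial time under Assumption~\ref{as:iid}, even just for $\gamma=1/2$, $|\cA|=2$ and $p_{\max}=B=1$. Then parities with noise rate $1/4$ can be learned in polynomial time.
\end{enumerate}
\end{proposition}

\textbf{Summary.} With uniform samples, the kernel need only overlap the targets. With a generative model it is not needed at all. Three limitations remain. Visibility, like alignment, may be hard to verify in advance. Our polynomials have high degree, and under fast weight decay the explicit bounds of~\cite{RJSS} are smaller where they apply. Finally, we do not know whether the exponential dependence on $H$ in Theorem~\ref{thm:gen} is necessary.

\appendix

\section{Error Propagation and Analysis of the Sweep}\label{a:tools}

For bounded $Q$, put $\Delta(Q)=\sup_z\E_{s'\sim P(z)}\max_a|Q-Q^*|(s',a)$. The first lemma is standard.

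\begin{lemma}[Error propagation]\label{lem:prop}
\begin{enumerate}[label=(\alph*)]
\item $\|TQ-Q^*\|_\infty\le\gamma\Delta(Q)$.
\item If $\pi$ is greedy for $Q$, then $\|Q^*-Q^\pi\|_\infty\le2\gamma H\Delta(Q)$.
\item Under Assumption~\ref{as:dens}, if $|Q-Q^*|\le\rho+u$ for a constant $\rho$ and a function $u\ge0$, then $\Delta(Q)\le\rho+\min\{C\|u\|_1,\sqrt C\|u\|_2\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $Q^*=TQ^*$. For (b), write
\[
(Q^*-Q^\pi)(z)=\gamma\E\big[V^*(s')-Q^*(s',\pi(s'))\big]+\gamma\E\big[(Q^*-Q^\pi)(s',\pi(s'))\big].
\]
Since $\pi$ is greedy, the first bracket is at most $2\max_a|Q-Q^*|(s',a)$. Take the supremum over $z$ and rearrange. For (c) and $p\in\{1,2\}$, bounding the maximum by the sum gives $\E_{P(z)}\max_au(s',a)^p\le C\,\E_Uu^p$. For $p=2$, also apply Jensen's inequality.
\end{proof}

\begin{lemma}[Sweep]\label{lem:sweep}
Run Algorithm~\ref{alg:sweep} with labels for $g$, on a chain with $\dim W_j\le\chi$ for $j\ge1$, and with $m\ge4n(\chi+1/\tau)^2/(\beta\tau^2)$. Put $J_j=K_j$ in kernel mode and $J_j=I$ in query mode. Let $D_j$ be the orthogonal projection onto $(W'_{j-1}\otimes\cX_1)\ominus W'_j$, and $\Pi$ that onto $W_n'\otimes L^2(\cT)$.

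Then $W'$ is a chain with $W_j\subseteq W'_j$ and $\dim W_j'\le\chi+1/\tau$. For all $f$,
\begin{equation}\label{eq:tele}
\langle f,g-\Pi g\rangle=\sum_{j=1}^n\tr\big(f_{[j]}^*D_jg_{[j]}\big).
\end{equation}
With probability at least $1-\beta$,
\begin{equation}\label{eq:op}
\|D_jg_{[j]}J_j^{1/2}\|_{\rm op}\le\sqrt{3\tau}\qquad\text{for all }1\le j\le n.
\end{equation}
\end{lemma}

\begin{proof}
By induction, $W_j\subseteq W_{j-1}\otimes\cX_1\subseteq W'_{j-1}\otimes\cX_1$. So $E_j$ is well defined, and the claims about $W'$ hold by construction. Let $\Pi_j$ project onto $W'_j\otimes L^2(\cY_j)$. Then $\Pi_0=I$, $\Pi_n=\Pi$ and $\Pi_{j-1}-\Pi_j=D_j\otimes I$. Summing over $j$ gives~\eqref{eq:tele}.

Condition on the steps before step $j$. The mean $A_j$ of $\hat A_j$ is the matrix of $g_{[j]}J_jg_{[j]}^*$ compressed to $E_j$. It is positive semidefinite, and $\tr A_j\le\|g\|_2^2\le1$ because $J_j\preceq I$. We have $|\kappa YY'|\le1$ and $\E\|e(x)\|^2=\dim E_j\le2(\chi+1/\tau)$. Since $x$ and $x'$ are independent,
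\[
\E\|\hat A_j-A_j\|_\HS^2\le(\dim E_j)^2/m\le\beta\tau^2/n .
\]
By Markov's inequality and a union bound, with probability at least $1-\beta$ we have $\|\hat A_j-A_j\|_{\rm op}\le\tau$ for all $j$.

On this event, every unit eigenvector $u$ of $\hat A_j$ with eigenvalue above $2\tau$ has $\langle u,A_ju\rangle>\tau$. An orthonormal eigenbasis therefore contains fewer than $1/\tau$ of them, and all are kept. The range of $D_j$ is spanned by the remaining eigenvectors. Every unit vector $u$ in it thus has $\|J_j^{1/2}g_{[j]}^*u\|^2=\langle u,A_ju\rangle\le3\tau$, which is~\eqref{eq:op}.
\end{proof}

\section{Proof of Theorem~\ref{thm:iid}}\label{a:iid}

\subsection{Regression for Visible Targets}

\begin{lemma}\label{lem:reg}
Let $|g|\le1$ be $G$-visible with $G\ge1$, and let $\xi,\beta\in(0,1)$. Put
\[
\tau=\frac13\Big(\frac{\xi^2}{2(n+1)G}\Big)^4,\quad m=\Big\lceil\frac{4n}{\beta\tau^4}\Big\rceil,\quad
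\mu=\frac{\xi^2}{8G^2},\quad m'=\Big\lceil\frac{1+1/\tau}{\beta\mu^2}\Big\rceil .
\]
Given labels for $g$, one iteration of Algorithm~\ref{alg:iid} produces $F$ with $\|F-g\|_2\le\xi$, with probability at least $1-2\beta$.
\end{lemma}

\begin{proof}
\emph{The part outside the features.} Suppose that~\eqref{eq:op} holds, and put $X_j=D_jg_{[j]}K_j^{1/2}$. Since $\tr K_j=1$, we have $\|X_j\|_{\rm tr}\le\|g_{[j]}\|_\HS\|K_j^{1/2}\|_\HS\le1$. Hence $\|X_j\|_\HS^2\le\|X_j\|_{\rm op}\|X_j\|_{\rm tr}\le\sqrt{3\tau}$. By~\eqref{eq:tele} with $f=g$, and by (V1),
\begin{equation}\label{eq:out}
\|g-\Pi g\|_2^2=\sum_j\|D_jg_{[j]}\|_\HS^2\le nG(3\tau)^{1/4}\le\xi^2/2 .
\end{equation}

\emph{The part inside the features.} Condition on the sweep. In this paragraph and the next, unmarked norms are those of $\cH_\cT$. We have $\Pi g=\sum_ie_i(x)g_i(t)$, where $g_i=\E_x[e_i(x)g(x,\cdot)]$ and there are at most $1/\tau$ terms. Bessel's inequality and (V2) give $\sum_i\|g_i\|^2\le G^2$. The response $e_i(x)Y$ has conditional mean $g_i(t)$ and second moment at most $1$. Put $K_t=K(t,\cdot)$ and $\Sigma=\E[K_t\otimes K_t]$, and let $\hat\Sigma$ be the empirical version of $\Sigma$. The function $\bar F_i=(\Sigma+\mu)^{-1}\Sigma g_i$ minimizes $\E(e_i(x)Y-f(t))^2+\mu\|f\|^2$ over $f$. Comparing it with $f=g_i$ and with $f=0$ gives
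\[
\|\bar F_i-g_i\|_2^2\le\mu\|g_i\|^2,\qquad\E\big(e_i(x)Y-\bar F_i(t)\big)^2\le1 .
\]

The normal equations give $F_i-\bar F_i=(\hat\Sigma+\mu)^{-1}\zeta_i$, where
\[
\zeta_i=\frac1{m'}\sum_l\big(e_i(x_l)Y_l-\bar F_i(t_l)\big)K_{t_l}-\mu\bar F_i .
\]
This has mean $\Sigma g_i-(\Sigma+\mu)\bar F_i=0$. As $\|K_t\|=1$, we get $\E\|\zeta_i\|^2\le1/m'$, and likewise $\E\|\hat\Sigma-\Sigma\|_\HS^2\le1/m'$. So with probability at least $1-\beta$,
\[
\|\hat\Sigma-\Sigma\|_\HS^2+\sum_i\|\zeta_i\|^2\le\mu^2 .
\]
On this event $\Sigma\preceq\hat\Sigma+\mu$. Since $\|f\|_2^2=\langle f,\Sigma f\rangle$, it follows that
\[
\sum_i\|F_i-\bar F_i\|_2^2\le\sum_i\langle\zeta_i,(\hat\Sigma+\mu)^{-1}\zeta_i\rangle\le\mu .
\]

The $e_i$ are orthonormal, so $\|F-\Pi g\|_2^2\le\mu(1+G)^2\le\xi^2/2$. Finally, $F$ lies in the range of $\Pi$, so this error is orthogonal to the one in~\eqref{eq:out}. Adding the two proves the lemma.
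\end{proof}

\subsection{Combining the Bounds}

Take $k_{\max}=\lceil H\log(4H/\epsilon)\rceil$, $\xi=\epsilon/(4H^2\sqrt C)$ and $\beta=\delta/(2k_{\max})$, with the remaining parameters as in Lemma~\ref{lem:reg}. All sample sizes and dimensions are polynomial, and hence so is the cost.

The target $TQ_k$ is determined by the earlier iterations. Conditionally on them, the probability that it is $G$-visible and yet $\|F-TQ_k\|_2>\xi$ is at most $2\beta$. Exclude these $k_{\max}$ events, whose total probability is at most $\delta$, and suppose that Assumption~\ref{as:vis} holds. Since $|TQ_k|\le1$, clipping does not increase the error, so $\|Q_{k+1}-TQ_k\|_2\le\xi$ for all $k$. Lemma~\ref{lem:prop}(a) and (c) give $\Delta(Q_{k+1})\le\gamma\Delta(Q_k)+\sqrt C\xi$. As $\Delta(Q_0)\le1$,
\[
\Delta(Q_{k_{\max}})\le\gamma^{k_{\max}}+H\sqrt C\xi\le\epsilon/(2H).
\]
Lemma~\ref{lem:prop}(b) completes the proof. \qed

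\section{Proof of Theorem~\ref{thm:gen}}\label{a:gen}

We first prove two auxiliary lemmas, which adapt existing methods and for which we claim no novelty. The first inserts the sweep into the approximate subgradient scheme of Gopalan, Kalai and Klivans~\cite{GKK}. The second is the estimator of~\cite{Beck} with a warm start.

\subsection{Regression with Queries}

\begin{lemma}\label{lem:query}
Let $n,B\ge1$, $c\ge0$ and $\xi,\beta\in(0,1)$. Suppose that we can draw independent copies of an integrable random variable $Y(x)$ at any $x\in\{0,1\}^n$. Put $\ell(f)=\E(|f(x)-Y(x)|-c)_+$ with $x$ uniform. Using $\poly(n,B,1/\xi,1/\beta)$ draws and operations, one can find an MPS $f$ such that, with probability at least $1-\beta$,
\[
\ell(f)\le\ell(f^\circ)+\xi\qquad\text{for all }f^\circ\text{ with }\|f^\circ\|_{\mathsf S}\le B .
\]
\end{lemma}

\begin{proof}
Put $\alpha=\xi/8$, $L=\lceil16B^2/\xi^2\rceil$ and $\tau=(\xi/(8nB))^2$. Start from the empty chain and $f_1=0$. We keep $f_i$ in the last space of the current chain.

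In round $i=1,\dots,L$, use the labels $\operatorname{sign}(f_i(x)-Y(x))\,\mathbf 1[|f_i(x)-Y(x)|>c]$, and let $g_i(x)$ be their mean. By convexity, $\ell(f_i)-\ell(f^\circ)\le\langle g_i,f_i-f^\circ\rangle$. Enlarge the current chain by a sweep in query mode, with $\chi=L/\tau$ and failure probability $\beta/(2L)$. Let $\Pi$ project onto its new last space, so that $\Pi f_i=f_i$.

Estimate the coordinates of $\Pi g_i$ by empirical means over $\lceil2L^2/(\beta\tau^3)\rceil$ labelled uniform points, and call the result $\hat g_i$. The mean squared error is at most the dimension, which is at most $L/\tau$, divided by the sample size. So $\|\hat g_i-\Pi g_i\|_2\le\tau$ except with probability $\beta/(2L)$. Let $f_{i+1}$ be the projection of $f_i-\alpha\hat g_i$ onto the $L^2$ ball of radius $B$. This is a rescaling, so $f_{i+1}$ stays in the last space of the chain.

Suppose that no round fails. Then $\|\hat g_i\|_2\le2$, and we have $\|f^\circ\|_2\le\|f^\circ\|_{\mathsf S}\le B$. By~\eqref{eq:tele}, \eqref{eq:op} and the duality of the trace and operator norms,
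\[
\langle g_i-\hat g_i,f_i-f^\circ\rangle=\langle\Pi g_i-\hat g_i,f_i-f^\circ\rangle-\langle g_i-\Pi g_i,f^\circ\rangle\le2B\tau+nB\sqrt{3\tau}\le\xi/2 .
\]
Also $\|f_{i+1}-f^\circ\|_2^2\le\|f_i-f^\circ\|_2^2-2\alpha\langle\hat g_i,f_i-f^\circ\rangle+4\alpha^2$. Summing over $i$ gives
\[
\frac1L\sum_i\langle\hat g_i,f_i-f^\circ\rangle\le\frac{B^2}{2\alpha L}+2\alpha\le\xi/2 .
\]
By convexity, $f=\frac1L\sum_if_i$ has the required loss. It lies in the last space of a chain whose dimensions are at most $L/\tau$.
\end{proof}

\subsection{Lookahead from a Warm Start}

An \emph{estimator} $Y$ is a randomized procedure which returns a number $Y(z)$, using fresh randomness at each call. Put
\[
Y^\vee(s)=\max_aY(s,a),\qquad\err(Y)=\sup_s\big(\E\max_a|Y(s,a)-Q^*(s,a)|^2\big)^{1/2}.
\]
Then $Y^\vee(s)$ is within $\err(Y)$ of $V^*(s)$ in root mean square. If at every point $Y$ has bias at most $\upsilon$ and standard deviation at most $\sigma$, then
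\begin{equation}\label{eq:bv}
\err(Y)\le\upsilon+\sqrt{|\cA|}\,\sigma .
\end{equation}
Let $Y_0$ take values in $[-1,1]$, and let $\rho\in(0,1]$. Put $N_0=\lceil\rho^{-2}\rceil$, $N=\lceil256|\cA|H^2\rceil$ and $\bar\gamma=(1+\gamma)/2$. For $h\ge1$, define
\[
Y_h(z)=\avg_{N_0N^h}\big[r+\gamma Y_0^\vee(s')\big]+\gamma\sum_{l=1}^{h-1}\avg_{N^{h-l}}\big[Y_l^\vee(s')-Y_{l-1}^\vee(s')\big],
\]
where $\avg_m$ averages over $m$ fresh transitions $(r,s')$ at $z$.

\begin{lemma}\label{lem:look}
One call to $Y_h$ uses at most $N_0(5|\cA|N)^h$ transitions and calls to $Y_0$. If $\err(Y_0)\le\rho$, then $\err(Y_h)\le\bar\gamma^h\rho$.
\end{lemma}

\begin{proof}
Both claims are proved by induction on $h$. The cost satisfies $c_0=1$ and
\[
c_h\le N_0N^h(1+|\cA|)+\sum_{l=1}^{h-1}N^{h-l}\big(1+|\cA|(c_l+c_{l-1})\big)\le3|\cA|N_0N^h\sum_{l=0}^{h-1}(5|\cA|)^l\le N_0(5|\cA|N)^h .
\]
The means telescope to $\E Y_h(z)=\E[r+\gamma Y_{h-1}^\vee(s')]$, so the bias is at most $\gamma\bar\gamma^{h-1}\rho$. The terms of the first average lie in $[-1,1]$. By adding and subtracting $V^*(s')$, the terms at level $l$ have root mean square at most $2\bar\gamma^{l-1}\rho$. The standard deviation is therefore at most
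\[
\rho N^{-h/2}+\sum_{l=1}^{h-1}2\bar\gamma^{l-1}\rho N^{-(h-l)/2}\le2\rho\bar\gamma^{h-1}\sum_{i\ge1}(\bar\gamma\sqrt N)^{-i}\le\frac{8\rho\bar\gamma^{h-1}}{\sqrt N},
\]
where we used $\bar\gamma\ge1/2$ and $\bar\gamma\sqrt N\ge2$. Since $8\sqrt{|\cA|/N}\le(1-\gamma)/2$, inequality~\eqref{eq:bv} gives $\err(Y_h)\le\bar\gamma^h\rho$.
\end{proof}

\subsection{Combining the Bounds}\label{a:combine}

Put $\eta=\opt(b,B)$, attained by $f^\circ$, and $\xi=\epsilon/(48HC)$. Let $k_{\max}$ be the least $k$ with $\rho_k\le\epsilon/(4H)$. The algorithm does not use $\eta$.

\emph{The estimate $Y$.} In round $k$, let $Y_0(z)$ average $r+\gamma\max_aQ_k(s',a)$ over $\lceil|\cA|H^2/\rho_k^2\rceil$ transitions at $z$. Form $Y_h$ with $\rho=\rho_k$ and $h=\lceil3H\rceil$. Let $Y(z)$ be the average of $\lceil\xi^{-2}\rceil$ calls to $Y_h(z)$.

\emph{The fit.} For each action $a$, apply Lemma~\ref{lem:query} with $c=\rho_k/4$ and $\beta=\delta/(2|\cA|k_{\max})$. A draw at $x$ is $Y(s,a)$, where $s$ is uniform among the states with leading digits $x$. With probability at least $1-\delta/2$, all these applications succeed, and we assume so from now on. Averaging over actions gives $\ell(f)\le\ell(f^\circ)+\xi$, where now $\ell(f)=\E(|f(z)-Y(z)|-\rho_k/4)_+$ with $z\sim U$.

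\emph{Progress in one round.} Suppose that $\Delta(Q_k)\le\rho_k$. Lemma~\ref{lem:prop}(a) and~\eqref{eq:bv} give $\err(Y_0)\le\gamma\rho_k+\rho_k/H=\rho_k$. Since $\bar\gamma^h\le e^{-3/2}<1/4$, Lemma~\ref{lem:look} gives $\err(Y_h)\le\rho_k/4$. So at every point, $Y$ has bias at most $\rho_k/4$ and standard deviation at most $\xi$. Consequently
\[
\ell(Q^*)\le\xi,\qquad\ell(f)\le\ell(f^\circ)+\xi\le\eta+\ell(Q^*)+\xi\le\eta+2\xi .
\]
Put $u=(|Q_{k+1}-Q^*|-\rho_k/2)_+$. Clipping does not move $f$ away from $Q^*$, so the triangle inequality gives $\|u\|_1\le\ell(f)+\ell(Q^*)\le\eta+3\xi$. By Lemma~\ref{lem:prop}(c),
\[
\Delta(Q_{k+1})\le\rho_k/2+C(\eta+3\xi).
\]
This is at most $\rho_{k+1}$ whenever $\rho_k\ge\rho^*$, where $\rho^*=4C(\eta+3\xi)=4C\eta+\epsilon/(4H)$.

\emph{A good iterate.} Let $k$ be the first index with $\rho_k\le\rho^*$, so that $k\le k_{\max}$. Since $\Delta(Q_0)\le1=\rho_0$, induction gives $\Delta(Q_k)\le\rho_k\le\rho^*$. By Lemma~\ref{lem:prop}(b), the greedy policy of $Q_k$ has loss at most $8\gamma HC\eta+\epsilon/2$.

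\emph{Selection.} For any policy, $\cL(Q^\pi)=\E_UQ^*-\E_UQ^\pi$. A rollout from $z\sim U$ of length $\lceil H\log(8/\epsilon)\rceil$ estimates $\E_UQ^\pi$ with bias at most $\epsilon/8$. By Hoeffding's inequality, $O(\epsilon^{-2}\log(4k_{\max}/\delta))$ rollouts per policy estimate all $k_{\max}+1$ values to within $\epsilon/4$, with probability at least $1-\delta/2$. Choosing the largest estimate adds at most $\epsilon/2$ to the loss.

\emph{Cost.} The cost bounds in Lemmas~\ref{lem:query} and~\ref{lem:look} hold whether or not $\Delta(Q_k)\le\rho_k$. We have $(5|\cA|N)^h=(|\cA|H)^{O(H)}$ and $1/\rho_k=O(H/\epsilon)$. All other factors are polynomials of universal degree. The output is greedy for $|\cA|$ stored and clipped MPSs of polynomial bond dimension. \qed

\section{Proofs of Propositions~\ref{p:weaker} and~\ref{p:sep}}\label{a:compare}

We use two consequences of the Cauchy--Schwarz inequality. Let $f=\langle v,\phi(\cdot)\rangle$. First, for $u\in L^2(\cY_j)$,
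\begin{equation}\label{eq:cs}
|\E_y[f(y)u(y)]|\le\|v\|\,\|\E_y[u(y)\phi(y)]\|=\|v\|\,\|K_j^{1/2}u\|_2 .
\end{equation}
Second, merging the sine and cosine of each frequency gives
\begin{equation}\label{eq:l1}
f(z)=\sum_ic_i\cos(\langle\omega_i,z\rangle+\varphi_i),\qquad\sum_i|c_i|\le\|v\| .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p:weaker}]
(a) Translating the argument of $\phi$ rotates each of its cosine--sine pairs. So at every cut, each slice has the form $f(x,y)=\langle v_x,\phi(y)\rangle$ with $\|v_x\|\le G$. At the last cut this gives (V2). Let $\tilde f$ be the function with unfolding $Df_{[j]}$. By~\eqref{eq:cs} and Jensen's inequality,
\[
\|Df_{[j]}\|_\HS^2=\E_x\langle f(x,\cdot),\tilde f(x,\cdot)\rangle\le G\,\E_x\|K_j^{1/2}\tilde f(x,\cdot)\|_2\le G\|Df_{[j]}K_j^{1/2}\|_\HS .
\]

(b) Let $[s]$ be $s$ truncated to $b$ digits per coordinate, with $[s]=s$ on the Boolean cube. Put $f^\circ(s,a)=f([s],a)$. For fixed $a$, the function $e^{\mathrm i\langle\omega,([s],a)\rangle}$ is a product of unimodular functions of single digits. Its unfoldings thus have rank one and trace norm one. By~\eqref{eq:l1}, $\|f^\circ(\cdot,a)\|_{\mathsf S}\le G$. The same expansion gives $|f-f^\circ|\le G\cdot2N_{\max}\lambda_{\max}\cdot d_\cS2^{-b}$.
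\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sep}]
(a) We use staircase functions, which are a familiar test of feature learning~\cite{Abbe}. For $S\subseteq[n]$, let $\psi_S(s)=(-1)^{\sum_{i\in S}s_i}$. The MDP indexed by $S$ has $\cA=\{0,1\}$, uniform next states, and reward
\[
r_S(s,a)=\frac{(-1)^a}{Hn}\sum_{i=1}^n\psi_{S\cap[i]}(s).
\]
Every target $g=TQ$ is $r_S$ plus a constant, and $|g|\le1$. Take the kernel
\[
K(z,z')=\frac{1+\cos\pi(a-a')}2\prod_{i=1}^n\frac{n+\cos\pi(s_i-s_i')}{n+1},
\]
which has product weights on the frequencies $\{0,\pm\pi\}^{n+1}$. On the two-point set $\cT$ it is the identity matrix, so (V2) holds whenever $G^2\ge2$.

The operator $K_j$ is diagonal in the parity basis of the suffix. A parity involving $l$ state bits has eigenvalue $\frac12n^{-l}(\frac n{n+1})^{n-j}$, which is at least $1/(6n)$ when $l\le1$. Let $i^*$ be the least element of $S$ above $j$. Every slice $g(x,\cdot)$ lies in the span of
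\[
1,\qquad(-1)^a,\qquad v=\frac{(-1)^a}n\sum_{i=i^*}^n\psi_{S\cap\{j+1,\dots,i\}},
\]
where $v$ is omitted if $i^*$ does not exist. These functions involve disjoint sets of parities. Moreover $\|v\|_2\le1$, and $v$ has coefficient at least $1/n$ on $(-1)^a\psi_{\{i^*\}}$. Hence $\langle u,K_ju\rangle\ge\|u\|_2^2/(6n^3)$ throughout the span. The slices of $Dg_{[j]}$ lie in the same span, and $\|Dg_{[j]}\|_\HS\le1$. Therefore
\[
\|Dg_{[j]}\|_\HS^2\le\|Dg_{[j]}\|_\HS\le\sqrt{6n^3}\,\|Dg_{[j]}K_j^{1/2}\|_\HS,
\]
which gives (V1).

Now take any PQC kernel, with integral operator $K_0$ on $L^2(\cZ)$. The $2^n$ functions $u_S=(-1)^a\psi_S$ are orthonormal and $\tr K_0=1$. So $\langle u_S,K_0u_S\rangle\le2^{1-n}$ for at least half of all $S$. In the MDP indexed by $S$ we have $\langle g,u_S\rangle\ge1/(Hn)$. Inequality~\eqref{eq:cs} with $j=0$ now gives the lower bound on $\|g\|_\cH$.

(b) At most $q$ gates cross a given cut of the line, and each is a sum of four product operators. Expanding them in both the bra and the ket writes $Q_\theta(\cdot,a)$ as a sum of at most $16^q$ products of a prefix function and a suffix function. The unfolding thus has rank at most $16^q$. As $|Q_\theta|\le1$, its trace norm is at most $4^q$.

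For the example, apply $X^{s_{2i-1}}$ to each odd qubit. To the following even qubit, apply a Hadamard gate controlled by that odd qubit, then $Z^{s_{2i}}$, then the controlled Hadamard again. The even qubit now holds $s_{2i-1}s_{2i}$. Measuring $Z$ on all even qubits gives $Q_\theta=\prod_i(-1)^{s_{2i-1}s_{2i}}$. For unimodular $u$ and $v$, we have $|\E[(-1)^{s_1s_2}u(s_1)v(s_2)]|\le2^{-1/2}$, since the $2\times2$ sign matrix has norm $\sqrt2$. So $Q_\theta$ has inner product at most $2^{-n/4}$ in absolute value with each cosine in~\eqref{eq:l1}. Thus $1=\langle Q_\theta,Q_\theta\rangle\le2^{-n/4}\|Q_\theta\|_\cH$.
\end{proof}

\section{Proof of Proposition~\ref{p:lower}}\label{a:lower}

(a) Fix $\cS_0\subseteq\cS$ of size $2^n/p_{\max}$, and let every next state be uniform on $\cS_0$. Choose $a^*:\cS_0\to\cA$ uniformly at random. The reward $r(s,a)$ is $1-\gamma$ if $s\in\cS_0$ and $a=a^*(s)$, and is zero otherwise. Then $Q^*=r+\gamma$, so the constant function $\gamma$ shows that $\opt(1,1)\le1/(HC)$.

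If $\pi$ plays $a^*(s)$ with average probability $\alpha$ over $\cS_0$, then $Q^\pi=r+\gamma\alpha$ and $\cL(Q^\pi)=\gamma(1-\alpha)$. The learner queries at most a quarter of the states in $\cS_0$. Given its observations, $a^*$ remains uniform on the others. Hence $\E\alpha\le1/4+1/|\cA|\le3/4$. Some fixed $a^*$ therefore gives $\E\,\cL(Q^\pi)\ge\gamma/4$.

(b) A noisy parity example is a pair $(s,\sigma)$ with $s$ uniform and $\sigma=\psi_S(s)$, except that the sign is flipped with probability $1/4$. Given one, draw $a$ and $s'$ uniformly and report the reward $\frac12(-1)^a\sigma$. This simulates Assumption~\ref{as:iid} for an MDP with $\gamma=1/2$, $p_{\max}=1$ and
\[
Q^*=\tfrac14(-1)^a\psi_S+\tfrac14 .
\]
In particular $\opt(1,1)=0$. If $(-1)^{\pi(s)}$ differs from $\psi_S(s)$ with probability $\alpha$, then $\cL(Q^\pi)=\alpha/2$. Taking $\epsilon=1/20$ thus gives $\alpha\le1/10$. Let $s^{(i)}$ be $s$ with bit $i$ flipped. For uniform $s$, the bit $\pi(s)\oplus\pi(s^{(i)})$ equals $\mathbf 1[i\in S]$ with probability at least $4/5$. Majority votes then recover $S$ in polynomial time. \qed

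\end{document}
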